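# An optimal fluctuation bound for hierarchical fixed point problems with equilibrium and variational inequality constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the hierarchical fixed point problem for a nonexpansive self-mapping $S$ of a closed convex set that lies in a ball of radius $R$ in a real Hilbert space. The constraint set consists of the common solutions, assumed to exist, of a fixed point problem, a variational inequality, and a generalized mixed equilibrium problem. All hierarchical solutions have the same displacement $x-Sx$. We show that the method of Bnouhachem and Chen, with constant inner steps and with the order of its power-law weights reversed, computes this displacement in norm without any error bound. The computed displacements make $O(e^{2\pi R/\varepsilon})$ fluctuations of size $\varepsilon$. In infinite dimension this is optimal up to a constant factor: every convergent deterministic or randomized black-box method makes at least $c\,e^{2\pi R/\varepsilon}$ such fluctuations on some instance, even for one fixed linear isometry $S$. When $I-S$ is the gradient of a smooth convex function, the optimal number has order $(R/\varepsilon)^2$.

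## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is a nonempty closed convex set contained in a ball of radius $R$. Given $F_1:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $D:C\to H$, the generalized mixed equilibrium problem of Peng and Yao [2] asks for $x\in C$ with
$$F_1(x,y)+\varphi(y)-\varphi(x)+\langle Dx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Given $A:C\to H$, the variational inequality problem asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$
We write $GMEP$ and $VI(C,A)$ for the two solution sets. Let $S,T:C\to C$ be nonexpansive, let $F(T)$ be the fixed point set of $T$, and suppose that
$$\Omega=F(T)\cap VI(C,A)\cap GMEP\neq\emptyset .$$
The hierarchical fixed point problem over $\Omega$ is to find $x\in\Omega$ such that
$$\langle x-Sx,y-x\rangle\ge0,\quad\forall y\in\Omega.\tag{1.3}$$

Problem (1.3) may have many solutions, but they share one *displacement* $v^*=x-Sx$ (see Section 2). If $S=I-\nabla f$ with $f$ convex, then (1.3) is a convex bilevel problem and $v^*$ is the optimal gradient. If $S$ is a projection, then $v^*$ is the gap vector between two convex sets.

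For $\Omega=F(T)$, viscosity methods for (1.3) were developed by Moudafi and Maingé [3, 4], Xu [5], and Yao et al. [6]. In 2014, Bnouhachem and Chen [1] combined such a scheme with Yamada's hybrid steepest descent method [7] and with resolvent steps for (1.1) and (1.2). They give $S$ a weight $\beta_n$ and a strongly monotone operator a weight $\alpha_n$, and they assume $\beta_n/\alpha_n\to0$. The limit in their theorem does not depend on $S$, so in general it does not solve (1.3). When the upper level is not strongly monotone and does influence the limit, convergence theorems usually assume an error bound or an Attouch–Czarnecki condition on the lower level. See [4], and see [8, 9] for recent results and for rates for residuals and gap functions.

We ask what can be guaranteed with no such assumption. Effective rates of convergence are unavailable in general, even for contractions [10, Section 3]. One can instead count how often an estimate has to be revised.

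**Definition 1.1** For a sequence $\{v_n\}$ in $H$, the number of *$\varepsilon$-fluctuations* $\mathrm{Fl}_\varepsilon(v_n)$ is the supremum of all $N$ for which there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N$ with $\|v_{j_l}-v_{i_l}\|\ge\varepsilon$ for every $l$.

Fluctuation bounds are classical in ergodic theory, where the bound for linear contractions in Hilbert space has order $\varepsilon^{-2}$ [12, 13]. They are stronger than rates of metastability [14]. For viscosity methods, Körnlein [10] and Kohlenbach and Pinto [11] obtained rates of metastability when the upper-level mapping is a contraction or a Rakotch mapping. Their results do not cover nonexpansive $S$, and we know of no earlier fluctuation bound in that case.

In this paper we determine the optimal bound up to a constant factor. Under the standard hypotheses of Assumption 2.1, and for $0<\varepsilon\le R$, we prove the following.

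- With constant inner steps and power-law weights satisfying $\alpha_n/\beta_n\to0$, the scheme of [1] gives $x_n-Sx_n\to v^*$ in norm. The number of $\varepsilon$-fluctuations is at most $6000\,e^{2\pi R/\varepsilon}$ plus a term of polynomial order in $R/\varepsilon$ (Theorem 3.1).
- In infinite dimension, every convergent black-box method, even a randomized one with exact evaluations, can be forced to make $c\,e^{2\pi R/\varepsilon}$ fluctuations (Theorem 3.2). Dimension $O((R/\varepsilon)^7)$ already suffices (Corollary 4.2).
- For smooth convex bilevel problems, the optimal dimension-free order is $(R/\varepsilon)^2$ (Corollary 4.1).

Two earlier lines of work are close to our proofs. Feischl [15] and Feischl and Niederkofler [16] bound the increments of nested Galerkin solutions under stability hypotheses, which fail here. Testing a triangular pattern of inner products against a Hilbert-type kernel is a classical device for triangular truncation [17], and it gives the sharp logarithmic margin for half-intervals [18]. Our proof needs a different kernel, obtained from a conformal map onto a parabolic region. The passage from examples to arbitrary methods uses the resisting-oracle idea of Nemirovsky and Yudin [19].

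## 2 Preliminaries

This section contains our hypotheses, some standard facts, and the kernel used in the upper bound. A mapping $B$ is *$b$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge b\|Bx-By\|^2$ for all $x,y$. For $b=1$ it is called *firmly nonexpansive*.

**Assumption 2.1** The mappings $D$ and $A$ are $\theta$- and $\alpha$-inverse strongly monotone, respectively. The function $\varphi$ is convex and lower semicontinuous. For all $x,y,z\in C$:

- (A1) $F_1(x,x)=0$;
- (A2) $F_1(x,y)+F_1(y,x)\le0$;
- (A3) $\limsup_{h\downarrow0}F_1(hz+(1-h)x,y)\le F_1(x,y)$;
- (A4) $F_1(x,\cdot)$ is convex and lower semicontinuous.

The bifunction $F_1(x,y)+\varphi(y)-\varphi(x)$ also satisfies (A1)–(A4), so the next lemma applies.

**Lemma 2.1** [20] *For $r>0$ and $x\in H$ there is exactly one $z=T_rx\in C$ such that*
$$F_1(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
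*The mapping $T_r$ is firmly nonexpansive.*

Consequently $GMEP=F(T_r(I-rD))$. Likewise $VI(C,A)=F(P_C(I-\lambda A))$ for $\lambda>0$, where $P_C$ is the metric projection.

**Lemma 2.2** [21, Chapter 4] *Let $W$ be a nonexpansive self-mapping of a nonempty bounded closed convex set. Then $F(W)$ is nonempty, closed and convex, and $I-W$ is $\frac12$-inverse strongly monotone. If $x_n\rightharpoonup x$ and $x_n-Wx_n\to v$, then $x-Wx=v$.*

**Lemma 2.3** *Let $J:H\to C$ be firmly nonexpansive, let $B:C\to H$ be $b$-inverse strongly monotone, and let $0<r<2b$. Then $Q=J(I-rB)$ is nonexpansive, and*
$$\|Qx-p\|^2\le\|x-p\|^2-\Big(1-\frac r{2b}\Big)\|x-Qx\|^2,\quad\forall x\in C,\ p\in F(Q).$$

*Proof* For $x,p\in C$ put $e=r(Bx-Bp)$. The two hypotheses give
$$\|Qx-Qp\|^2\le\|x-p\|^2-(2b/r-1)\|e\|^2-\|(x-Qx)-(p-Qp)-e\|^2 .$$
Thus $Q$ is nonexpansive. For $p\in F(Q)$, maximize the right side over $e\in H$. ∎

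From now on $G=I-S$. By Lemmas 2.2 and 2.3, $\Omega$ is closed and convex. The solutions of (1.3) are the fixed points of $P_\Omega S$ in $\Omega$, so they exist. Two solutions satisfy $\langle Gx-Gx',x-x'\rangle\le0$, and hence $Gx=Gx'$. This common value is $v^*$.

**Lemma 2.4** *For every $L\ge1$ there are numbers $m_k\ge0$, $k\ge1$, such that*
$$\sum_k m_k=\frac{\pi^2}4+\operatorname{arccosh}^2L,\qquad\sum_k km_k=\pi L,\tag{2.1}$$
$$\Big(\sum_k m_k\sin k\omega\Big)^2\le\pi^2\sum_k m_k(1-\cos k\omega),\quad\forall\omega\in\mathbb R.\tag{2.2}$$

*Proof* The function
$$\psi(z)=2\int_1^\infty\operatorname{arccosh}u\,\Big(\frac1u-\frac1{u+z}\Big)du$$
is holomorphic off $(-\infty,-1]$, and $\psi(0)=0$. Integration by parts gives
$$\psi'(\cos\vartheta)=2\int_0^\infty\frac{dv}{\cosh v+\cos\vartheta}=\frac{2\vartheta}{\sin\vartheta},\qquad0<\vartheta<\pi .$$
Hence $\psi'(0)=\pi$ and $\psi(\cos\vartheta)=\pi^2/4-\vartheta^2$. By analytic continuation,
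$$\psi(\cosh w)=\pi^2/4+w^2,\qquad|\operatorname{Im}w|<\pi .$$
Every $z$ with $\operatorname{Re}z\ge0$ equals $\cosh(a+ib)$ for some real $a,b$ with $|b|\le\pi/2$. For such $z$,
$$(\operatorname{Im}\psi(z))^2=4a^2b^2\le\pi^2a^2\le\pi^2\operatorname{Re}\psi(z).\tag{2.3}$$
Now set
$$m_k=2\int_1^\infty\frac{L^k\operatorname{arccosh}u}{(u+L)^{k+1}}\,du .$$
Summing geometric series gives $\sum m_k=\psi(L)$ and $\sum km_k=L\psi'(0)$, which is (2.1). It also gives $\sum m_k(1-e^{ik\omega})=\psi(L(1-e^{i\omega}))$, so (2.2) follows from (2.3). ∎

## 3 The proposed method and some properties

Let Assumption 2.1 hold and let $\Omega\ne\emptyset$. Let $F:C\to H$ be $k$-Lipschitzian and $\eta$-strongly monotone, and let $U:C\to H$ be $\tau$-Lipschitzian. As in [1], we require
$$0<\mu<2\eta/k^2,\qquad0\le\rho\tau<\nu:=1-\sqrt{1-\mu(2\eta-\mu k^2)} .$$

**Algorithm 3.1** Fix $r\in(0,2\theta)$, $\lambda\in(0,2\alpha)$ and $0<s<t<1$. Put $\alpha_n=\gamma_n=\frac12n^{-t}$ and $\beta_n=\frac12n^{-s}$. Starting from $x_1\in C$, compute
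$$\begin{aligned}
u_n&=T_r(x_n-rDx_n),\\
z_n&=P_C[u_n-\lambda Au_n],\\
y_n&=\beta_nSx_n+(1-\beta_n)z_n,\\
x_{n+1}&=P_C\big[\alpha_n\rho Ux_n+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu F)(Ty_n)\big].
\end{aligned}$$

**Remark 3.1** The recursion is that of [1]. The essential change is $s<t$, whereas the condition $\beta_n/\alpha_n\to0$ of [1] corresponds to $t<s$.

Put
$$\sigma=\min\{t-s,\,1-t,\,s/2\},\qquad b_n=\frac{\beta_n}{1-\beta_n},\qquad M=\sup_C\|\rho U\|+\sup_C\|\mu F\|.$$
The letter $K$ denotes constants that depend only on $s$, $t$, $\nu-\rho\tau$, $r/\theta$, $\lambda/\alpha$ and $M/R$. In the lemmas and proofs we assume that $R=1$ and that $C$ lies in the closed unit ball. This is achieved by translating and by dividing the inner product, $F_1$ and $\varphi$ by $R^2$.

**Lemma 3.1** *The sequences of Algorithm 3.1 satisfy:*

(a) $\|x_n-u_n\|+\|u_n-z_n\|+\|x_n-Tx_n\|\le Kn^{-\sigma}$;

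(b) $\langle Gx_n,x_n-p\rangle\le Kn^{-\sigma}$ *for all $p\in\Omega$;*

(c) *for $n<m$ and $\kappa=b_m/b_n$,*
$$(1-\kappa)\langle Gx_n,x_m-x_n\rangle\ge\frac\kappa2\|Gx_m-Gx_n\|^2-Kn^{-\sigma}.\tag{3.1}$$

*Proof* Let $V=P_C(I-\lambda A)T_r(I-rD)$. It is nonexpansive and $z_n=Vx_n$. Write $x_{n+1}=\Psi_nx_n$. Since $I-\mu F$ is $(1-\nu)$-Lipschitzian and $\alpha_n+\gamma_n\le1$, the mapping $(1-\gamma_n)I-\alpha_n\mu F$ is $(1-\gamma_n-\alpha_n\nu)$-Lipschitzian. Hence $\Psi_n$ is $(1-cn^{-t})$-Lipschitzian, where $c=(\nu-\rho\tau)/2$. Also $\sup_C\|\Psi_{n+1}-\Psi_n\|\le Kn^{-1-s}$. Therefore
$$\|x_{n+2}-x_{n+1}\|\le(1-cn^{-t})\|x_{n+1}-x_n\|+Kn^{-1-s}.$$
Because $t<1$, the numbers $a_n=n^{1+s-t}\|x_{n+1}-x_n\|$ satisfy $a_{n+1}\le(1-\frac c2n^{-t})a_n+Kn^{-t}$ for $n\ge K$. Thus $a_n\le K$. Since $Ty_n\in C$, we also have $\|x_{n+1}-Ty_n\|\le(M+2)\alpha_n$. It follows that
$$\|x_n-Ty_n\|\le K(n^{t-1-s}+n^{-t})\le K\beta_nn^{-\sigma}.\tag{3.2}$$

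For $p\in\Omega$, (3.2) and $\|y_n-z_n\|\le2\beta_n$ give $\|x_n-p\|\le\|z_n-p\|+K\beta_n$. Two applications of Lemma 2.3 then yield
$$\|x_n-u_n\|^2+\|u_n-z_n\|^2\le K\big(\|x_n-p\|^2-\|z_n-p\|^2\big)\le K\beta_n .$$
Hence $\|x_n-y_n\|\le Kn^{-\sigma}$. Together with (3.2), these estimates prove (a).

The mapping $B=I-VT$ is monotone and vanishes on $\Omega$. From $y_n-Vx_n=-b_n(y_n-Sx_n)$ we get
$$\|By_n+b_nGx_n\|\le\|x_n-Ty_n\|+b_n\|x_n-y_n\|\le Kb_nn^{-\sigma}.$$
Insert this in $\langle By_n,y_n-p\rangle\ge0$, divide by $b_n$, and replace $y_n$ by $x_n$. This proves (b). The same steps applied to $\langle By_m-By_n,y_m-y_n\rangle\ge0$ give
$$\langle Gx_n-\kappa Gx_m,x_m-x_n\rangle\ge-Kn^{-\sigma}.$$
Since $G$ is $\frac12$-inverse strongly monotone, (c) follows. ∎

Call $p_1,\dots,p_m$ a *$\delta$-chain* for $S$ if
$$\langle Gp_a,p_b-p_a\rangle\ge-\delta\quad\text{whenever }a<b .$$
The next lemma is the main estimate.

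**Lemma 3.2** *Let $0<\varepsilon\le1$ and $\delta=\varepsilon^3/16$. If $p_1,\dots,p_{2N}\in C$ is a $\delta$-chain and $\|Gp_{2i}-Gp_{2i-1}\|\ge\varepsilon$ for $1\le i\le N$, then $N\le3000\,e^{2\pi/\varepsilon}$.*

*Proof* Put
$$g_a=Gp_a,\quad w_a=\tfrac12(p_a+Sp_a),\quad q_a=\tfrac14\|g_a\|^2+|\langle g_a,w_a\rangle|,\quad d_a=\|g_a\|^2+2\langle g_a,w_a\rangle .$$
Since $\|w_a\pm g_a/2\|\le1$, we have
$$\|w_a\|^2\le1-q_a,\qquad\|g_a\|^2\le4q_a,\qquad|d_a|\le4q_a.\tag{3.3}$$
Nonexpansiveness of $S$ gives $\langle g_b-g_a,w_b-w_a\rangle\ge0$. For $a<b$, the chain condition therefore implies
$$\langle g_a+g_b,w_b-w_a\rangle\ge2\langle g_a,w_b-w_a\rangle\ge-2\delta-\langle g_a,g_b-g_a\rangle .$$
After rearrangement,
$$\|g_b-g_a\|^2-4\delta\le2\langle g_a,w_b\rangle-2\langle g_b,w_a\rangle+d_b-d_a .$$

Let $\bar g_i,\bar w_i,\bar q_i,\bar d_i$ denote averages over the pair $\{2i-1,2i\}$. By convexity they also satisfy (3.3). For $i<j$, average the last inequality over $a\in\{2i-1,2i\}$ and $b\in\{2j-1,2j\}$. The two values of $g$ in each pair have variance at least $\varepsilon^2/4$, so
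$$\|\bar g_j-\bar g_i\|^2+\Big(\frac{\varepsilon^2}2-4\delta\Big)\le2\langle\bar g_i,\bar w_j\rangle-2\langle\bar g_j,\bar w_i\rangle+\bar d_j-\bar d_i.\tag{3.4}$$

Fix an integer $l$ with $0\le l\le1/\varepsilon$. Keep only the pairs with $l\varepsilon\le\bar q_i<(l+1)\varepsilon$, and renumber them $1,\dots,n$ in order. We claim that
$$L:=\frac n{2(l+1)}\le\exp\Big(\frac{2\pi}\varepsilon+\pi+4-\pi l\Big).\tag{3.5}$$
The right side exceeds $1$, so we may assume $L\ge1$ and take $m_k$ from Lemma 2.4. Extend $\bar g,\bar w,\bar d$ by zero to $\mathbb Z$, and set
$$E=\sum_{k\ge1}m_k\sum_{i\in\mathbb Z}\|\bar g_{i+k}-\bar g_i\|^2,\qquad h_j=\sum_{k\ge1}m_k(\bar g_{j-k}-\bar g_{j+k}).$$
The Fourier symbols of the quadratic forms $E$ and $\sum_j\|h_j\|^2$ are $2\sum m_k(1-\cos k\omega)$ and $4(\sum m_k\sin k\omega)^2$. Parseval's identity and (2.2) give $\sum_j\|h_j\|^2\le2\pi^2E$. Hence, by (3.3),
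$$2\sum_j\langle h_j,\bar w_j\rangle\le E+2\pi^2\sum_j\|\bar w_j\|^2\le E+2\pi^2n(1-l\varepsilon).\tag{3.6}$$

If exactly one of $i,j$ lies in $\{1,\dots,n\}$, then (3.3) shows that (3.4) holds with $-8(l+1)\varepsilon$ in place of $\varepsilon^2/2-4\delta$. If neither does, it holds with $0$ in that place. For $j-i=k$, at least $n-k$ index pairs have both ends inside, and at most $2k$ have exactly one end inside.

Multiply these inequalities by $m_{j-i}$ and sum over all $i<j$ in $\mathbb Z$. The terms $\bar d_j-\bar d_i$ cancel, and (2.1) gives
$$E+\Big(\frac{\varepsilon^2}2-4\delta\Big)\Big(\frac{\pi^2n}4+n\operatorname{arccosh}^2L-\pi L\Big)\le2\sum_j\langle h_j,\bar w_j\rangle+16\pi L(l+1)\varepsilon .$$
Here $\pi L\le\pi^2n/4$, $L(l+1)=n/2$, and $\varepsilon^2-8\delta\ge\varepsilon^2/(1+\varepsilon)$. Using (3.6), we obtain
$$\operatorname{arccosh}^2L\le\frac{4\pi^2}{\varepsilon^2}(1+\varepsilon)\Big(1-l\varepsilon+\frac{4\varepsilon}\pi\Big).$$
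The arithmetic–geometric mean inequality gives $\operatorname{arccosh}L\le2\pi/\varepsilon+\pi+4-\pi l$, which proves (3.5).

Every $\bar q_i$ lies in $[0,1]$, so summing over $l$ yields
$$N\le\frac{2e^{\pi+4}}{(1-e^{-\pi})^2}\,e^{2\pi/\varepsilon}\le3000\,e^{2\pi/\varepsilon}.\qquad∎$$

**Theorem 3.1** *Let $\{x_n\}$ be generated by Algorithm 3.1. Then $x_n-Sx_n\to v^*$ in norm, and every weak cluster point of $\{x_n\}$ solves (1.3). Moreover, for $0<\varepsilon\le R$,*
$$\mathrm{Fl}_\varepsilon(x_n-Sx_n)\le6000\,e^{2\pi R/\varepsilon}+K(R/\varepsilon)^{5/\sigma}.\tag{3.7}$$

*Proof* The convergence argument is of a standard type. By Lemmas 3.1(a) and 2.2, all weak cluster points lie in $\Omega$. Let $x^*$ solve (1.3). Lemma 3.1(b) gives
$$\tfrac12\|Gx_n-v^*\|^2\le\langle Gx_n-v^*,x_n-x^*\rangle\le Kn^{-\sigma}+\langle v^*,x^*-x_n\rangle .$$
By (1.3), the right side has nonpositive upper limit. Hence $Gx_n\to v^*$ and $\langle v^*,x^*-x_n\rangle\to0$. A weak cluster point $x$ thus satisfies $Gx=v^*$, by Lemma 2.2, and
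$$\langle Gx,y-x\rangle=\langle v^*,y-x^*\rangle\ge0,\quad\forall y\in\Omega .$$

We now prove (3.7). Choose $n_0\le K\varepsilon^{-5/\sigma}$ so that the error term in (3.1) is at most $\varepsilon^5/320$ for $n\ge n_0$. In any list of fluctuations, fewer than $n_0$ begin before $n_0$. We discard them.

Suppose that $n_0\le n<m$ and $\|Gx_m-Gx_n\|\ge\varepsilon$. Since $\langle Gx_n,x_m-x_n\rangle\le4$, (3.1) gives
$$4(1-\kappa)\ge\kappa\varepsilon^2/2-\varepsilon^2/4 .$$
This forces $1-b_m/b_n\ge\varepsilon^2/20$. As $\{b_n\}$ decreases, the same bound holds whenever $n\ge n_0$ and $[n,m]$ contains a fluctuation. For all such $n,m$, (3.1) yields
$$\langle Gx_n,x_m-x_n\rangle\ge-\varepsilon^3/16 .$$
Keep the first, third, fifth, and so on, of the remaining fluctuations. Any two of their endpoints enclose a fluctuation, so the corresponding iterates form an $\varepsilon^3/16$-chain. Lemma 3.2 completes the proof. ∎

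Next we show that no method does better. It suffices to take $F_1,\varphi,D,A$ equal to zero, so that $\Omega=F(T)$.

**Definition 3.1** Let $H$ be separable, and let $C$ and $S$ be known. At step $n$, a *black-box method* chooses a query point in $C$ and an estimate $v_n\in H$. Both are Borel functions of a random seed and of the exact values of $T$ at the earlier query points. The method is *convergent* if $v_n\to v^*$ in probability for every nonexpansive $T:C\to C$.

No continuity, linear span, or computability condition is imposed. A method that needs several evaluations per estimate can repeat its last estimate, which does not change $\mathrm{Fl}_\varepsilon$. Algorithm 3.1 with $v_n=x_n-Sx_n$ is a convergent black-box method.

**Lemma 3.3** *There are a linear isometry $S_0$ of a separable infinite-dimensional real Hilbert space $H_0$ and constants $c_0,\varepsilon_0>0$ with the following property. Put $G_0=I-S_0$. For $0<\varepsilon\le\varepsilon_0$, the open unit ball contains points $p_1,\dots,p_{2N}$ with $N\ge e^{2\pi/\varepsilon-36}$ and*
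$$\langle G_0p_a,p_b-p_a\rangle\ge c_0\varepsilon^3\quad(a<b),\qquad\|G_0p_{2j}-G_0p_{2j-1}\|\ge\varepsilon+c_0\varepsilon^2\quad(1\le j\le N).\tag{3.8}$$

*Proof* We regard complex Hilbert spaces as real ones by taking the real part of the inner product.

Let $m$ be a measure on $(0,\infty)$, and let $\Phi$ be a complex function with $\operatorname{Re}\Phi>0$. On $L^2(m)$, let $S_0$ be multiplication by the unimodular function $-\overline\Phi/\Phi$. For $h\in\mathbb R$ put
$$X_h(\omega)=e^{i\omega h}\,\Phi(\omega)\,(2\operatorname{Re}\Phi(\omega))^{-1/2}.$$
Then $G_0X_h=e^{i\omega h}(2\operatorname{Re}\Phi)^{1/2}$. Consequently, for all real $u$ and $h$,
$$\|X_h\|^2=\int\frac{dm}{2\operatorname{Re}(1/\Phi)},\qquad\langle G_0X_u,X_{u+h}-X_u\rangle=\Gamma(h):=\operatorname{Re}\int\Phi\,(e^{i\omega h}-1)\,dm .$$
Fix a large integer $\ell$. We use three such blocks and estimate their functions $\Gamma$ for $e^{-\ell}\le h\le1$. Write $\tilde h=he^\ell\ge1$.

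*First block.* Take $dm=d\omega/\omega$ on $[e,e^\ell]$ and
$$\Phi(\omega)=\frac\pi{\pi/2+i\log\omega}.$$
Then $\|X_h\|^2=\ell-1$. Apply Cauchy's theorem to $\Phi(\omega)(e^{i\omega h}-1)/\omega$ on the region $e\le|\omega|\le e^\ell$, $0\le\arg\omega\le\pi/2$. On the imaginary axis $\Phi$ is purely imaginary, so that side contributes nothing to the real part. Thus $\Gamma_1(h)=J(e)-J(e^\ell)$, where
$$J(a)=\operatorname{Re}\int_0^{\pi/2}\frac{\pi\,(\exp(ihae^{i\vartheta})-1)}{\log a-i(\pi/2-\vartheta)}\,d\vartheta .$$
Since $|e^{iz}-1|\le|z|$ for $\operatorname{Im}z\ge0$, we have $|J(e)|\le\pi^2eh/2\le14h$. Since $\int_0^{\pi/2}e^{-\tilde h\sin\vartheta}d\vartheta\le\pi/(2\tilde h)$, we have
$$-J(e^\ell)\ge\pi\arctan\frac\pi{2\ell}-\frac{\pi^2}{2\ell\tilde h}.$$
Using $\arctan x\ge x-x^3/3$, we obtain
$$\Gamma_1(h)\ge\frac{\pi^2}{2\ell}-\frac5{\ell^2}-14h-\frac5{\ell\tilde h}.$$
The other two blocks cancel the last two terms.

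*Second block.* Take the unit mass at $\omega=1$ and $\Phi=42(1-i)$. Then $\|X_h\|^2=42$ and
$$\Gamma_2(h)=42(\cos h-1+\sin h)\ge14h .$$

*Third block.* Take $dm=e^{-\ell}\exp(-\omega e^{-\ell})\,d\omega$ and $\Phi=\frac{10}\ell(\frac1\ell-i)$. Then $\|X_h\|^2=5(1+\ell^{-2})\le10$ and
$$\Gamma_3(h)=\frac{10}\ell\cdot\frac{\tilde h-\tilde h^2/\ell}{1+\tilde h^2}\ge\frac5{\ell\tilde h}-\frac{10}{\ell^2}.$$

In the direct sum of the three blocks we therefore have
$$\|X_h\|^2\le\ell+51,\qquad\Gamma(h)\ge\frac{\pi^2}{2\ell}-\frac{15}{\ell^2}\quad(e^{-\ell}\le h\le1).\tag{3.9}$$

We now split each point into a pair. Let $N=\lfloor e^\ell\rfloor$, and add a summand $\mathbb C^N$ with standard basis $\mathbf e_j$. Put $\zeta=\frac12-i\sqrt\ell$ and let $S_0$ act there as multiplication by $-\bar\zeta/\zeta$, so that $G_0(\zeta z)=z$. Define $b>0$ and $z_\pm=b(\ell^{-1/2}\pm i)$ by
$$|z_\pm|^2=b^2(1+1/\ell)=\pi^2/\ell-32/\ell^2 .$$
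For $1\le j\le N$ set
$$\tilde p_{2j-1}=(X_{je^{-\ell}},\,\zeta z_-\mathbf e_j),\qquad\tilde p_{2j}=(X_{je^{-\ell}},\,\zeta z_+\mathbf e_j).$$

Within a pair, the inner product in (3.8) for these points equals $\operatorname{Re}(\zeta(z_+-z_-)\overline{z_-})=b^2\ge\ell^{-2}$. Between different pairs, (3.9) shows that it is at least
$$\frac{\pi^2}{2\ell}-\frac{15}{\ell^2}-\frac12|z_\pm|^2=\ell^{-2}.$$
Since $|\zeta z_\pm|^2<10$, the points $p_a=\tilde p_a/\sqrt{\ell+61}$ lie in the open unit ball. For large $\ell$,
$$\|G_0p_{2j}-G_0p_{2j-1}\|^2=\frac{4b^2}{\ell+61}=\frac{4\pi^2}{\ell^2}\Big(1-\frac{62+32/\pi^2}\ell+O(\ell^{-2})\Big)\ge\frac{4\pi^2}{(\ell+33)^2}.$$
The choice $\ell=\lfloor2\pi/\varepsilon\rfloor-34$ gives (3.8) and the bound on $N$. Finally, the direct sum over all large integers $\ell$ gives one isometry $S_0$ that serves for every small $\varepsilon$. ∎

**Lemma 3.4** *Let $S_0$ be a nonexpansive mapping of a separable Hilbert space $H_0$ into itself with $S_0(0)=0$. Let $p_1,\dots,p_m$ be a $0$-chain for $S_0$ in the open unit ball. Let $C$ be the closed unit ball of $H_0\times\mathbb R$, and put $S(x,u)=(S_0x,u)$. For every convergent black-box method and every $\delta>0$, there are a nonexpansive $T:C\to C$ and indices $n_1<\dots<n_m$ such that, with probability at least $1-\delta$,*
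$$\|v_{n_a}-(p_a-S_0p_a,0)\|\le\delta\quad\text{for all }a.\tag{3.10}$$

*Proof* We first hide a real number $\xi\in(0,1)$. Put $\xi_j=2^{-j}\lfloor2^j\xi\rfloor$. Define $\chi_\xi:[-2,2]\to[-1,1]$ by
$$\chi_\xi(\xi)=0,\qquad\chi_\xi(\xi_j\pm2^{1-j})=\pm2^{-j}\quad(j\ge0),$$
with linear interpolation between consecutive nodes. All slopes lie in $[1/3,1]$. Hence $u\mapsto u-\chi_\xi(u)$ is a $\frac23$-contraction of $[-2,2]$ with fixed point $\xi$. Every affine piece has rational coefficients. Therefore, for fixed $u$, the number $\chi_\xi(u)$ takes only countably many values as $\xi$ varies.

Let $C_a=\operatorname{conv}\{p_a,\dots,p_m\}$, and let $P_a$ be the projection onto $C_a$. Choose $\kappa\in(0,1)$ with $Z=C_1\times[-2\kappa,2\kappa]\subset C$. For $\mathbf r\in[0,1]^m$ put $\vartheta_a(u)=\frac\kappa4\max\{r_a-|\chi_\xi(u)|,0\}$, and define on $Z$
$$T_{\xi,\mathbf r}(x,\kappa u)=\Big(\frac1m\sum_{a=1}^m\big[P_ax+(\cos\vartheta_a(u))(x-P_ax)\big],\ \kappa(u-\chi_\xi(u))\Big).$$
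This maps $Z$ into $Z$. Extend it to $C$ by first applying $P_Z$.

To check nonexpansiveness, fix $a$ and take $(x,\kappa u),(x',\kappa u')\in Z$. Put $e=x-P_ax$, $e'=x'-P_ax'$, $\vartheta=\vartheta_a(u)$ and $\vartheta'=\vartheta_a(u')$. We have $\langle P_ax-P_ax',e\rangle\ge0\ge\langle P_ax-P_ax',e'\rangle$. So the squared distance between the two bracketed terms exceeds $\|x-x'\|^2$ by at most
$$\begin{aligned}
\|e\cos\vartheta-e'\cos\vartheta'\|^2-\|e-e'\|^2
&=2(1-\cos\vartheta\cos\vartheta')\langle e,e'\rangle-\|e\|^2\sin^2\vartheta-\|e'\|^2\sin^2\vartheta'\\
&\le2\|e\|\|e'\|(1-\cos(\vartheta-\vartheta'))\le\tfrac14\kappa^2|u-u'|^2 .
\end{aligned}$$
The last coordinate contributes at most $\frac49\kappa^2|u-u'|^2$. Since $\frac14+\frac49<1$, averaging over $a$ shows that $T_{\xi,\mathbf r}$ is nonexpansive.

A fixed point has $u=\xi$ and $\sum_a(1-\cos\vartheta_a(\xi))(x-P_ax)=0$. Taking the inner product with $x-p_m$ shows that $x\in C_a$ whenever $r_a>0$. Thus, if $a$ is the last index with $r_a>0$, the fixed point set is $C_a\times\{\kappa\xi\}$. By the chain condition, $(p_a,\kappa\xi)$ solves (1.3), so $v^*=(p_a-S_0p_a,0)$.

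Let $\kappa u_n$ be the last coordinate of the projection of the $n$th query onto $Z$. Fix $\mathbf r$ and the seed. The $n$th answer depends on $\xi$ only through the query and $\chi_\xi(u_n)$. By induction, only countably many queries can occur as $\xi$ varies. Hence, if $\xi$ is uniformly distributed and independent of the seed, then almost surely
$$\chi_\xi(u_n)\ne0\quad\text{for all }n.\tag{3.11}$$

Take such a random $\xi$, and start with $r_1=1$, $n_0=0$. Given $r_1\ge\dots\ge r_a>0$, run the method with $\mathbf r=(r_1,\dots,r_a,0,\dots,0)$. By convergence, there is $n_a>n_{a-1}$ such that the $a$th inequality in (3.10) fails for this run with probability at most $\delta/(2m)$. If $a<m$, use (3.11) to choose $r_{a+1}\in(0,r_a]$ with
$$\Pr\Big(\min_{n\le n_a}|\chi_\xi(u_n)|<r_{a+1}\Big)\le\frac\delta{2m}.$$
Outside this event, all later functions $\vartheta_b$, $b>a$, vanish at the first $n_a$ queries. The run with the final vector $(r_1,\dots,r_m)$ then agrees with the $a$th run up to step $n_a$.

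By the union bound, the final run satisfies (3.10) with probability at least $1-\delta$. By Fubini's theorem, the same is true for some fixed $\xi$. ∎

**Theorem 3.2** *Let $C$ be the closed ball of radius $R$ about the origin in a separable infinite-dimensional real Hilbert space. There are a linear isometry $S$ and an absolute constant $c>0$ with the following property. For every convergent black-box method, every $\varepsilon\in(0,R]$ and every $\delta>0$, some nonexpansive $T:C\to C$ gives*
$$\mathrm{Fl}_\varepsilon(v_n)\ge c\,e^{2\pi R/\varepsilon}$$
*with probability at least $1-\delta$.*

*Proof* Take $S_0$ from Lemma 3.3, and add a one-dimensional summand on which $S_0=-I$. For $\varepsilon\le\varepsilon_0$, apply Lemma 3.4 to the points in (3.8), with tolerance $\min\{\delta,c_0\varepsilon^2/2\}$. Each of the $N$ pairs produces an $\varepsilon$-fluctuation. For $\varepsilon_0<\varepsilon\le1$, the chain $0,\frac34$ in the added summand produces one fluctuation. This suffices after decreasing $c$. ∎

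## 4 Applications

We first compare (1.3) with convex bilevel optimization.

**Corollary 4.1** *In the setting of Theorem 3.1, suppose that $S=I-\nabla f$ on $C$, where $f:H\to\mathbb R$ is convex with $2$-Lipschitzian gradient. Then the estimates $v_j=\nabla f(x_{2^j})$ converge to $v^*$ and satisfy $\mathrm{Fl}_\varepsilon(v_j)\le K(R/\varepsilon)^2$.*

*Conversely, on the ball of Theorem 3.2 there is such an $S$ for which every convergent black-box method can be forced, with probability arbitrarily close to one, to make at least $(R/\varepsilon)^2-1$ fluctuations of size $\varepsilon$.*

*Proof* Put $p_j=x_{2^j}$. Since $b_{2n}/b_n\le2^{-s}$, (3.1) gives $\langle Gp_i,p_j-p_i\rangle\ge-K2^{-\sigma i}$ for $i<j$. The standard inequality for smooth convex functions gives
$$f(p_j)-f(p_i)\ge\langle Gp_i,p_j-p_i\rangle+\tfrac14\|v_j-v_i\|^2\ge\tfrac14\|v_j-v_i\|^2-K2^{-\sigma i}.$$
Sum over the successive distinct endpoints of any list of fluctuations. Since $f$ varies by at most $4$ on $C$, the upper bound follows.

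For the converse take $S_0=0$, which corresponds to $f(x,u)=\|x\|^2/2$. Let $N$ be the largest integer below $\varepsilon^{-2}$, and choose $\varepsilon'>\varepsilon$ with $N\varepsilon'^2<1$. For orthonormal vectors $\mathbf e_j$, the points $\varepsilon'(\mathbf e_1+\dots+\mathbf e_a)$, $0\le a\le N$, form a $0$-chain. Apply Lemma 3.4. ∎

The exponential lower bound does not need exponentially many variables.

**Corollary 4.2** *For all sufficiently small $\varepsilon/R$, the lower bound of Theorem 3.2 holds on the ball of radius $R$ in $\mathbb R^d$ for some $d=O((R/\varepsilon)^7)$, with a nonexpansive $S$ that depends on $\varepsilon$.*

*Proof* Take the points in (3.8), and put $\delta'=c_1\varepsilon^3$ with $c_1>0$ small. The Johnson–Lindenstrauss lemma [22] gives a linear map $\Lambda$, into dimension $O(\delta'^{-2}\log N)=O(\varepsilon^{-7})$, that multiplies all distances among the points $0,p_a,S_0p_a$ by factors in $[1-\delta',1]$. The assignment
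$$0\mapsto0,\qquad(1-\delta')\Lambda p_a\mapsto(1-\delta')^2\Lambda S_0p_a$$
is nonexpansive. By Kirszbraun's theorem [23], it extends to a nonexpansive mapping of the whole space.

By polarization, all inner products among the points have changed by $O(\delta')$. For small $c_1$, (3.8) therefore shows that the new points form a $0$-chain in which the displacements within each pair differ by more than $\varepsilon$. Apply Lemma 3.4. ∎

The same bound describes how the displacement changes as constraints are added or removed.

**Corollary 4.3** *Let $\{\Omega_n\}$ be an increasing or decreasing sequence of nonempty closed convex subsets of $C$. Let $v_n^*$ be the displacement of (1.3) over $\Omega_n$. Then*
$$\mathrm{Fl}_\varepsilon(v_n^*)\le3000\,e^{2\pi R/\varepsilon},\qquad0<\varepsilon\le R.$$
*In infinite dimension, this bound is optimal up to an absolute constant factor.*

*Proof* Solutions over finitely many of the sets, listed from the largest set to the smallest, form a $0$-chain. Lemma 3.2 gives the upper bound. For sharpness, take $\Omega_a=\operatorname{conv}\{p_a,\dots,p_{2N}\}$, using the chains in the proof of Theorem 3.2. ∎

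**Remark 4.1** Theorem 3.1 also gives a uniform rate of metastability. Let $B$ be the integer part of the right side of (3.7). For any $g:\mathbb N\to\mathbb N$, put $n_0=1$ and $n_{i+1}=n_i+g(n_i)$. On at least one of the intervals $[n_i,n_{i+1}]$, $0\le i\le B$, any two of the vectors $x_n-Sx_n$ differ by less than $\varepsilon$.

## 5 Conclusions

On a bounded set, the displacement of a hierarchical fixed point problem can be computed in norm without any regularity of the lower level. The optimal dimension-free number of $\varepsilon$-fluctuations is $\Theta(e^{2\pi R/\varepsilon})$, and the scheme of [1] attains this order when its inner steps are constant and its weights are reversed. For smooth convex bilevel problems the optimal order is $(R/\varepsilon)^2$, so by this measure the two classes are exponentially far apart. Our upper bounds concern $x_n-Sx_n$. For the iterates themselves we assert only that their weak cluster points solve (1.3).

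## References

1. Bnouhachem, A, Chen, Y: An iterative method for a common solution of generalized mixed equilibrium problems, variational inequalities, and hierarchical fixed point problems. Fixed Point Theory Appl. 2014, 155 (2014)
2. Peng, JW, Yao, JC: A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems. Taiwan. J. Math. 12 (2008)
3. Moudafi, A, Maingé, PE: Towards viscosity approximations of hierarchical fixed-point problems. Fixed Point Theory Appl. 2006, 95453 (2006)
4. Maingé, PE, Moudafi, A: Strong convergence of an iterative method for hierarchical fixed-point problems. Pac. J. Optim. 3 (2007)
5. Xu, HK: Viscosity method for hierarchical fixed point approach to variational inequalities. Taiwan. J. Math. 14 (2010)
6. Yao, Y, Cho, YJ, Liou, YC: Iterative algorithms for hierarchical fixed points problems and variational inequalities. Math. Comput. Model. 52 (2010)
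7. Yamada, I: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications. North-Holland (2001)
8. Boţ, RI, Chenchene, E, Hulett, DA: Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181
9. Dvurechensky, P, Marschner, M, Shtern, S, Staudigl, M: Extragradient methods with complexity guarantees for hierarchical variational inequalities. arXiv:2512.20791
10. Körnlein, D: Quantitative strong convergence for the hybrid steepest descent method. arXiv:1610.00517
11. Kohlenbach, U, Pinto, P: Quantitative translations for viscosity approximation methods in hyperbolic spaces. arXiv:2102.03981
12. Jones, RL, Ostrovskii, IV, Rosenblatt, JM: Square functions in ergodic theory. Ergod. Theory Dyn. Syst. 16 (1996)
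13. Avigad, J, Rute, J: Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. arXiv:1203.4124
14. Kohlenbach, U, Safarik, P: Fluctuations, effective learnability and metastability in analysis. Ann. Pure Appl. Log. 165 (2014)
15. Feischl, M: Inf-sup stability implies quasi-orthogonality. arXiv:2008.12198
16. Feischl, M, Niederkofler, D: Quasi-orthogonality is a geometric property. arXiv:2611.25919
17. Kwapień, S, Pełczyński, A: The main triangle projection in matrix spaces and its applications. Stud. Math. 34 (1970)
18. Forster, J, Schmitt, N, Simon, HU, Suttorp, T: Estimating the optimal margins of embeddings in Euclidean half spaces. Mach. Learn. 51 (2003)
19. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
20. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. 6 (2005)
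21. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
22. Johnson, WB, Lindenstrauss, J: Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26 (1984)
23. Kirszbraun, MD: Über die zusammenziehende und Lipschitzsche Transformationen. Fundam. Math. 22 (1934)
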